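# LAST-ITERATE RATES FOR THE INDIVIDUAL CONSTRAINTS IN A HYBRID SCHEME FOR VARIATIONAL INEQUALITIES, EQUILIBRIA AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Plubtieng, Wong and Yao merged a system of variational inequalities and infinitely many constraints into one iteration, and proved its convergence under the proviso $\|x_n-y_n\|\to0$. We ask how fast this quantity, and the residual of each single constraint, tends to zero. For constant step sizes and summable viscosity coefficients we obtain, up to a tail of these coefficients, the bound $O(n^{-1/4})$ in general and $O(n^{-1/4-1/(4d+4)})$ in dimension $d$. When the viscosity coefficients are zero, the worst case has order exactly $n^{-1/4}$ in infinite dimension and $n^{-1/4-\Theta(1/d)}$ in dimension $d\ge6$. For affine data and $d\geq2$ its order is $\min\{(d/n)^{1/2},n^{-1/4}\}$. We also find one instance in $\mathbf R^8$, with positive and geometrically small viscosity coefficients, in which $\|x_n-y_n\|$ is not $O(n^{-t})$ for any $t>7/16$.

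2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K15.

*Key words and phrases.* System of variational inequalities, $W$-mapping, nonexpansive mapping, individual residual, last iterate, rate of convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping. A mapping is nonexpansive if it is $1$-Lipschitz. A mapping $A$ is $\eta$-inverse-strongly monotone ($\eta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$ in its domain.

We recall how several problems are written as fixed point equations. For $\Theta:C\times C\to\mathbf R$, $\varphi:C\to\mathbf R$ and $r>0$, let $T_r^{(\Theta,\varphi)}x$ be the point $z\in C$ with

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

The solutions of $M\ge1$ generalized mixed equilibrium problems and of $N\ge1$ variational inequalities are the fixed points of

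$$J_k=T_{r_k}^{(\Theta_k,\varphi_k)}(I-r_kB_k)\quad(k\le M),\qquad J_{M+i}=P_C(I-\tau_iA_i)\quad(i\le N).$$

Ceng, Wang and Yao [5] reduced the general system of variational inequalities (GSVI) to the fixed point problem for $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$. We put $q=M+N+1$ and $J_q=GP_C$. The minimizers over $C$ of a convex function $f$ with $L$-Lipschitz gradient are the fixed points of $T=P_C(I-\frac2L\nabla f)$. Finally, nonexpansive mappings $S_1,S_2,\dots$ are combined into the $W$-mappings [14]

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I\quad(k\le n),\qquad W_n=U_{n,1}.$$

Let $\Omega$ be the set of common fixed points of all $J_i$, all $S_k$ and $T$.

In 2015, Ceng, Plubtieng, Wong and Yao [4] proposed the following scheme for finding a point of $\Omega$:

$$\begin{cases}v_n=J_{q-1}\cdots J_1x_n,\\ y_n=\alpha_n\gamma Qv_n+(I-\alpha_n\mu F)W_nGv_n,\\ x_{n+1}=s_n\gamma Qx_n+\beta x_n+((1-\beta)I-s_nV)T_ny_n,\quad n\ge1.\end{cases}\tag{1.2}$$

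Here $T_n$ is defined by $P_C(I-\theta_n\nabla f)=s_nI+(1-s_n)T_n$ with $\theta_n=(2-4s_n)/L$. Under suitable conditions on $Q,F,V$, their Theorem 4.1 gives weak convergence when the viscosity coefficients $\alpha_n,s_n$ are positive and summable, provided that $\|x_n-y_n\|\to0$. They allow $r_k,\tau_i,\beta$ to vary with $n$. We keep these parameters constant, and we also admit $\alpha_n=s_n=0$.

Since (1.2) merges all the constraints, it is natural to ask *how well the last iterate satisfies each of them, and at what rate the proviso holds.* Put $\Lambda_k=\lambda_1\cdots\lambda_k$ and

$$\mathcal R(x)=\max\Big\{\max_{i\le q}\|x-J_ix\|,\ \|x-Tx\|,\ \sup_{k\ge1}\sqrt{\Lambda_k}\,\|x-S_kx\|\Big\},$$

$$\mathcal E_n=\max\{\mathcal R(x_n),\|x_n-y_n\|\}.$$

If $\Omega\neq\emptyset$, then $\mathcal R$ is finite, is $2$-Lipschitz, and vanishes exactly on $\Omega$.

The residual of the merged operator is well understood. For Mann iterations with constant weight it is $O(n^{-1/2})$, by Baillon and Bruck [1]; see also [7, 8]. Gu and Yang [11] determined the exact worst case for firmly nonexpansive mappings, and it is attained in the plane. Individual residuals may be larger, because they can cancel. For cyclic projections onto subspaces, Evron, Moroshko, Ward, Srebro and Soudry [10] bounded them by $O(\min\{(d/n)^{1/2},n^{-1/4}\})$, and Reich and Zalas [12] proved $o(n^{-1/2})$ in every Hilbert space. For nonlinear averaged mappings, Borwein, Li and Tam [3] obtained rates under Hölder regularity, which we do not assume. Weight-dependent rates for viscosity iterations with $W$-mappings are the subject of the recent preprint [15].

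In this paper we show that the rate $n^{-1/2}$ fails for (1.2), even in a fixed finite dimension. Fix the numerical parameters and take $\alpha_n=s_n=0$. Consider the supremum of $\mathcal E_n$ over all data satisfying (H1)–(H3) below with $\dim H=d$ and $\operatorname{dist}(x_1,\Omega)\le1$. For large $n$, Theorems 3.1 and 4.1 give the following bounds, up to factors independent of $n$ and $d$.

| Data | Lower bound | Upper bound |
|---|---|---|
| arbitrary, $d=\infty$ | $n^{-1/4}$ | $n^{-1/4}$ |
| arbitrary, $6\le d<\infty$ | $n^{-\frac14-\frac{3}{4\lfloor d/2\rfloor}}$ | $n^{-\frac14-\frac1{4(d+1)}}$ |
| affine, $2\le d<\infty$ | $\min\{(d/n)^{1/2},n^{-1/4}\}$ | $\min\{(d/n)^{1/2},n^{-1/4}\}$ |

Thus the order $n^{-1/4}$ is reached precisely when $d\gtrsim\log n$, whereas affine data need $d\gtrsim\sqrt n$. Theorem 4.2 gives slow decay along a single sequence when $d\ge8$.

We claim no novelty for the dimension-free upper bound, which is a short consequence of Fejér monotonicity. The affine upper bound adapts the corresponding estimate of [10]. Our contributions are the lower bounds and the nonlinear finite-dimensional upper bound. The latter quantifies the recurrence of nonexpansive orbits, an idea going back to Edelstein [9]. The lower bounds start from slow rotations, as in [8, 11], and Theorem 4.2 uses Baire's theorem in the manner of [13].

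## 2. Preliminaries

For a mapping $X$ and two points $x,x'$ of its domain, we write $[X]=Xx-Xx'$. The closed ball of radius $r$ about $0$ is $\mathbb B_r$.

Call $(\Theta,\varphi)$ *admissible* if the following conditions hold:

- $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$ on $C$;
- $\Theta$ is upper hemicontinuous in its first variable, and $\Theta(x,\cdot)$ and $\varphi$ are convex and lower semicontinuous;
- either $C$ is bounded, or for all $x\in H$ and $r>0$ some $y\in C$ makes the left side of (1.1) negative for all $z\in C$ outside a bounded set.

**Proposition 2.1** (see [6]). *For an admissible pair, $T_r^{(\Theta,\varphi)}$ is single-valued and firmly nonexpansive on $H$.*

We use the following hypotheses.

**(H1)** The pairs $(\Theta_k,\varphi_k)$ are admissible. The mappings $B_k,A_i:H\to H$ and $F_j:C\to H$ are $\mu_k$-, $\eta_i$- and $\zeta_j$-ism, and $r_k\in(0,2\mu_k)$, $\tau_i\in(0,2\eta_i)$, $\nu_j\in(0,2\zeta_j)$.

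**(H2)** The function $f:H\to\mathbf R$ is convex with $L$-Lipschitz gradient, the mappings $Q,F,V:H\to H$ are Lipschitz, and $\gamma,\mu\ge0$.

**(H3)** The mappings $S_k:H\to H$ are nonexpansive, $0<\lambda_k\le b<1$, $0<\beta<1$, and $\Omega\ne\emptyset$.

We take $f$ on all of $H$ because $y_n$ need not belong to $C$.

**Lemma 2.2.** *Assume (H1) and (H2), and put*
$$\sigma=\tfrac15\min_{k,i,j}\{1,\ 2\mu_k/r_k-1,\ 2\eta_i/\tau_i-1,\ 2\zeta_j/\nu_j-1\}.$$
*Then $T$ is nonexpansive, and each $X\in\{J_1,\dots,J_q\}$ satisfies*

$$\|[X]\|^2\le\|[I]\|^2-\sigma\|[I-X]\|^2.\tag{2.1}$$

*Proof.* A firmly nonexpansive mapping satisfies (2.1) with constant $1$. If $A$ is $\eta$-ism, expansion of the square shows that $I-tA$ satisfies it with constant $2\eta/t-1$. Each $J_i$ has at most five such factors. Adding their inequalities and using the Cauchy–Schwarz inequality gives (2.1). By the Baillon–Haddad theorem [2], $\nabla f$ is $1/L$-ism, so $T$ is nonexpansive. □

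Under (H3), the limits $U_kx=\lim_nU_{n,k}x$ exist [14]. The mappings $U_k$ are nonexpansive, fix every point of $\Omega$, and satisfy $U_k=\lambda_kS_kU_{k+1}+(1-\lambda_k)I$. Put $W=U_1$ and $E_k=S_kU_{k+1}-I$, so that $U_k-I=\lambda_kE_k$.

**Lemma 2.3.** *Assume (H3), and let $p\in\Omega$. Then*

(i) $\|[W]\|^2\le\|[I]\|^2-(1-b)\sum_k\Lambda_k\|[E_k]\|^2$;

(ii) $\sqrt{\Lambda_k}\|x-S_kx\|\le\sqrt{\Lambda_k}\|E_kx\|+\sqrt{\Lambda_{k+1}}\|E_{k+1}x\|$;

(iii) $\|W_nx-Wx\|\le2b^n\|x-p\|$.

*Proof.* The numbers $t_k=\|[I]\|^2-\|[U_k]\|^2$ are nonnegative. The identity for the squared norm of a convex combination gives
$$t_k\ge\lambda_kt_{k+1}+\lambda_k(1-\lambda_k)\|[E_k]\|^2,$$
and iteration yields (i). For (ii), use
$$\|x-S_kx\|\le\|E_kx\|+\|U_{k+1}x-x\|=\|E_kx\|+\lambda_{k+1}\|E_{k+1}x\|.$$
Comparison of the recursions for $U_{n,k}$ and $U_k$ gives $\|W_nx-Wx\|\le\Lambda_n\|x-U_{n+1}x\|$, which implies (iii). □

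**Lemma 2.4.** *For $0<\delta\le1$, a ball of radius $R$ in $\mathbf R^d$ is covered by at most $\delta^{-d}$ balls of radius $3\delta R$.*

*Proof.* One ball suffices if $3\delta\ge1$. Otherwise, comparison of volumes shows that a maximal $3\delta R$-separated subset has at most $(1+\frac2{3\delta})^d\le\delta^{-d}$ points. □

The next lemma supplies rotations that seldom return close to the identity.

**Lemma 2.5.** *Let $m\ge2$ be an integer and let $\omega,\delta,X>0$. There are $\omega_1,\dots,\omega_m\in[0,\omega]$ such that the inequality*

$$\frac1m\sum_{k=1}^m|1-e^{\mathrm il\omega_k}|^2<\delta^2\tag{2.2}$$

*holds for at most $1+12\delta/\omega+X(6\delta)^m$ integers $l\in[0,X]$.*

*Proof.* Choose the $\omega_k$ independently and uniformly. We have $|1-e^{\mathrm is}|\ge2s/\pi$ on $[0,\pi]$. Hence the integral of $\exp(-|1-e^{\mathrm is}|^2/\delta^2)$ over any interval $[j\pi,(j+1)\pi]$ is at most $\pi^{3/2}\delta/4<1.4\delta$. For $l\ge1$ it follows that
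$$\mathbb E\exp\big(-|1-e^{\mathrm il\omega_k}|^2/\delta^2\big)\le1.4\delta\Big(\frac1{l\omega}+\frac1\pi\Big)\le2\delta\max\Big\{1,\frac1{l\omega}\Big\}.$$
By Markov's inequality and independence, the probability of (2.2) is at most $e^m$ times the $m$th power of this bound. Since $2e<6$ and $m\ge2$, that probability is at most
$$\min\{1,(6\delta/(l\omega))^2\}+(6\delta)^m.$$
The first term is nonincreasing in $l$ and has integral $12\delta/\omega$ over $(0,\infty)$. Summing, and counting $l=0$ separately, we see that the expected number of solutions obeys the stated bound. □

## 3. Upper estimates for the GSVI with constraints

This section bounds the individual residuals and the quantity in the proviso together.

**Theorem 3.1.** *Assume (H1)–(H3). Let $\{x_n\},\{y_n\}$ be generated by (1.2), where $\alpha_n\in[0,1]$, $s_n\in[0,\frac12)$ and $\sum_n(\alpha_n+s_n)<\infty$. Fix $p\in\Omega$. Then $R=\sup_n\|x_n-p\|$ is finite, $\sum_n\mathcal E_n^2<\infty$, and*

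$$\mathcal E_n\le cR\varrho_n+\kappa\sum_{n/2\le j\le n}(\alpha_j+s_j+b^j),\quad\forall n\ge2,\tag{3.1}$$

*in each of the following cases:*

(i) *$H$ is arbitrary and $\varrho_n=n^{-1/4}$;*

(ii) *$\dim H=d<\infty$ and $\varrho_n=n^{-\frac14-\frac1{4(d+1)}}$;*

(iii) *$\dim H=d<\infty$, all the mappings $J_i,S_k,T$ are affine, and $\varrho_n=(d/n)^{1/2}$.*

*The constant $c$ depends only on $q,\sigma,\beta,b$. The constant $\kappa$ may depend on all the data, but not on $n$.*

*Proof.* Put
$$Z_0=I,\qquad Z_i=J_i\cdots J_1,\qquad Y=WZ_q,\qquad\Psi=\beta I+(1-\beta)TY.$$
Steps 1–4 treat the orbits of $\Psi$, and Step 5 returns to (1.2).

**Step 1.** We collect the residuals into one mapping. Let $c_0=(1-\beta)\min\{\beta,\sigma,1-b\}$ and
$$\Phi x=\sqrt{c_0}\,\Big(x-TYx,\ (Z_{i-1}x-Z_ix)_{i\le q},\ (\sqrt{\Lambda_k}E_kZ_qx)_{k\ge1}\Big),$$
with the norm of $\ell^2(H)$. We have
$$\|[\Psi]\|^2=\beta\|[I]\|^2+(1-\beta)\|[TY]\|^2-\beta(1-\beta)\|[I-TY]\|^2.$$
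Estimating $\|[TY]\|^2$ by Lemmas 2.2 and 2.3(i), we obtain

$$\|\Phi x-\Phi x'\|^2\le\|x-x'\|^2-\|\Psi x-\Psi x'\|^2.\tag{3.2}$$

Since $\Phi p=0$ and $\Psi p=p$, this also shows that $\|\Phi x\|<\infty$.

Write $t=\|\Phi x\|/\sqrt{c_0}$. Then $\|x-Z_ix\|\le\sqrt q\,t$ and $\|Z_qx-Yx\|=\lambda_1\|E_1Z_qx\|\le t$. Consequently,
$$\begin{aligned}\|x-J_ix\|&\le\|x-Z_ix\|+\|Z_{i-1}x-x\|\le2\sqrt q\,t,\\ \|x-Tx\|&\le\|x-TYx\|+\|Yx-x\|\le(\sqrt q+2)t,\\ \sqrt{\Lambda_k}\|x-S_kx\|&\le2\|x-Z_qx\|+2t\le(2\sqrt q+2)t.\end{aligned}$$
The last line uses Lemma 2.3(ii) at $Z_qx$. With $c_1=(2\sqrt q+2)/\sqrt{c_0}$, we get

$$\max\{\mathcal R(x),\|x-Yx\|,\|x-\Psi x\|\}\le c_1\|\Phi x\|.\tag{3.3}$$

**Step 2.** In Steps 2–4, let $R$ be any number with $\|\xi_0-p\|\le R$, and put $\xi_j=\Psi^j\xi_0$ and $\phi_j=\|\Phi\xi_j\|$. We show that in each of the three cases

$$\phi_n\le(7+c_1)R\varrho_n,\quad\forall n\ge1.\tag{3.4}$$

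Telescoping (3.2) gives, for all $i,i'\ge0$,

$$\sum_{j\ge0}\phi_j^2\le R^2,\qquad\sum_{j\ge0}(\phi_{i+j}-\phi_{i'+j})^2\le\|\xi_i-\xi_{i'}\|^2.\tag{3.5}$$

The numbers $\|\xi_j-\xi_{j+1}\|$ are nonincreasing and are bounded by $c_1\phi_j$. Therefore

$$\|\xi_n-\xi_{n+1}\|\le c_1Rn^{-1/2}.\tag{3.6}$$

By (3.2) with $x'=p$,

$$\phi_n^2\le\|\xi_n-p\|^2-\|\xi_{n+1}-p\|^2\le2R\|\xi_n-\xi_{n+1}\|.\tag{3.7}$$

These two estimates prove (3.4) in case (i).

**Step 3.** We prove (3.4) in case (ii). Near-returns of the orbit force any large block of residuals to be repeated many times, and (3.5) limits such repetition.

Put
$$K_0=n^{d/(2d+2)},\qquad K=\lceil K_0\rceil\le n,\qquad\delta=(K/n)^{1/(d+2)}.$$
The interval $[0,n]$ contains at least $n/K=\delta^{-d-2}$ multiples of $K$. By Lemma 2.4, there are $\ell\ge\delta^{-2}$ of them, $i_1<\dots<i_\ell$, such that $\|\xi_{i_h}-\xi_{i_1}\|\le6\delta R$ for all $h$. Consider the vectors
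$$g_h=(\phi_{n+i_h-i_1+j})_{0\le j<K}\in\mathbf R^K,\qquad h=1,\dots,\ell.$$
Their index sets are disjoint. By the first inequality in (3.5), some $h$ satisfies $\|g_h\|\le R/\sqrt\ell\le\delta R$. Since $i_1\le n$, the second inequality gives $\|g_1-g_h\|\le6\delta R$. Thus $\|g_1\|\le7\delta R$, and there is $0\le j<K$ with
$$\phi_{n+j}\le7R\delta K^{-1/2}=7RK^{-\frac d{2(d+2)}}n^{-\frac1{d+2}}\le7Rn^{-\frac{d+2}{4(d+1)}}=7R\varrho_n.$$
Now apply (3.5) with $i=n$, $i'=n+1$. The Cauchy–Schwarz inequality and (3.6) give
$$|\phi_n-\phi_{n+j}|\le\sqrt j\,\|\xi_n-\xi_{n+1}\|\le c_1R(K_0/n)^{1/2}=c_1R\varrho_n.$$
Adding the last two estimates proves (3.4).

**Step 4.** We prove (3.4) in case (iii). Here $\Psi x-p=\Psi_0(x-p)$ and $\Phi x=\Phi_0(x-p)$, where $\Psi_0,\Phi_0$ are linear and $\|\Psi_0\|\le1$. Let $\xi_0-p$ run through an orthonormal basis and add the first inequalities in (3.5). The operator norm is at most the Hilbert–Schmidt norm, so $\sum_j\|\Phi_0\Psi_0^j\|^2\le d$. The terms are nonincreasing. Hence $\|\Phi_0\Psi_0^n\|^2\le d/n$, as required.

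**Step 5.** We pass to (1.2). Put $\varepsilon_n=\alpha_n+s_n+b^n$. The definition of $T_n$ gives
$$\|T_ny-Ty\|\le2s_n\big(\tfrac4L\|\nabla f(y)\|+\|Ty-y\|\big).$$
Since $v_n\in C$, we also have
$$\begin{aligned}y_n-Yx_n&=\alpha_n(\gamma Qv_n-\mu FW_nGv_n)+(W_nGv_n-WGv_n),\\ x_{n+1}-\Psi x_n&=s_n(\gamma Qx_n-VT_ny_n)+(1-\beta)(T_ny_n-TYx_n).\end{aligned}$$
By Lemma 2.3(iii) and the Lipschitz hypotheses, both differences have norm at most $\kappa_0\varepsilon_n(1+\|x_n-p\|)$ for some constant $\kappa_0$. Thus
$$1+\|x_{n+1}-p\|\le(1+\kappa_0\varepsilon_n)(1+\|x_n-p\|).$$
It follows that $R=\sup_n\|x_n-p\|<\infty$, and that both differences have norm at most $\kappa_1\varepsilon_n$ for some $\kappa_1$. By (3.2),
$$\|\Phi x_n\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2R\kappa_1\varepsilon_n.$$
Together with (3.3), this gives $\sum_n\mathcal E_n^2<\infty$.

For $n\ge2$, take $m=\lceil n/2\rceil$ and $\xi_0=x_m$. Since $\Psi$ is nonexpansive,
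$$\|x_n-\xi_{n-m}\|\le\kappa_1\sum_{j=m}^{n-1}\varepsilon_j.$$
Both $\mathcal R$ and $I-Y$ are $2$-Lipschitz, so (3.3) yields
$$\mathcal E_n\le c_1\phi_{n-m}+2\kappa_1\sum_{j=m}^n\varepsilon_j.$$
Finally, $n-m\ge n/3$ implies $\varrho_{n-m}\le\sqrt3\varrho_n$. Hence (3.1) follows from (3.4). □

**Remark 3.2.** Under the hypotheses of Theorem 3.1 the proviso of [4] is automatic, and the best iterate satisfies $\min_{j\le n}\mathcal E_j=o(n^{-1/2})$. If $\alpha_n+s_n=O(n^{-3/2})$, then $\mathcal E_n=O(\varrho_n)$.

If $\alpha_n=s_n=0$, then $R=\|x_1-p\|$ and we may take $\kappa_1=2R$. The geometric tail is absorbed, and
$$\mathcal E_n\le c'\operatorname{dist}(x_1,\Omega)\varrho_n,$$
where $c'$ depends only on $q,\sigma,\beta,b$.

**Remark 3.3.** Steps 2–4 use only (3.2), the identities $\Phi p=0$ and $\Psi p=p$, and the bound $\|x-\Psi x\|\le c_1\|\Phi x\|$, together with affinity in Step 4. They therefore also bound the individual residuals for any finite composition of averaged mappings with a common fixed point.

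## 4. Lower estimates for the GSVI with constraints

The lower bounds need only one nonexpansive mapping and one hyperplane. Fix $\beta$ and $\{\lambda_k\}$ as in (H3), and put $a=(1-\beta)\lambda_1$. Let $C=\{w\}^\perp$ for a unit vector $w$, and let $S:H\to H$ be nonexpansive with $S0=0$.

The *model instance* of $S$ has $S_1=S$ and $S_k=I$ for $k\ge2$. All of $\Theta_k,\varphi_k,B_k,A_i,F_1,F_2,f,Q$ are zero, $F=V=I$, $\mu=1$, and $\alpha_n=s_n$. Then (H1)–(H3) hold, $0\in\Omega$, $J_i=T=P_C$, and $W_n=W=(1-\lambda_1)I+\lambda_1S$. If $s_n\equiv0$ and $x_1\in C$, the scheme becomes

$$x_{n+1}=(1-a)x_n+aP_CSx_n,\qquad\|x_n-y_n\|=\lambda_1\|x_n-Sx_n\|.\tag{4.1}$$

We write
$$t_d=\frac14+\frac3{4\lfloor d/2\rfloor}\quad(d<\infty),\qquad t_\infty=\frac14.$$

**Theorem 4.1.** *Let $2\le d=\dim H\le\infty$, let $x_1\in C$ be a unit vector, and let $n\ge3/a$. There is $c>0$, depending only on $\beta$ and $\lambda_1$, such that the following hold for (4.1).*

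(i) *Some linear nonexpansive $S$ gives*
$$\|x_{n+1}-y_{n+1}\|\ge c\min\{(d/n)^{1/2},n^{-1/4}\}.$$

(ii) *If $d\ge6$, some nonexpansive $S$ with $S0=0$ and $\|x_1-P_CSx_1\|\le3/(a\sqrt n)$ gives*
$$\|x_{n+1}-y_{n+1}\|\ge c\,n^{-t_d}.$$

*Proof.* By orthogonal invariance it suffices to treat one unit vector $x_1=u\in C$ of our choice.

**Step 1.** We convert a narrow peak of a linear orbit into a large residual. Let $D:C\to C$ be linear, and suppose that
$$D_0=a^{-1}(D-(1-a)I)\quad\text{satisfies}\quad\|D_0\|\le1.$$
Let $v\in C$ be a unit vector. Let either $\psi(x)=\langle x,v\rangle$, or $\psi(x)=\max\{\langle x,v\rangle-h,0\}$ with $h\ge0$. Put $\psi_j=\psi(D^ju)$. Suppose that $\psi_n>0$ and $\sum_{j=0}^n|\psi_j|\le\Sigma$. Define
$$\epsilon=\frac{\psi_n}{2\Sigma}\le\frac12,\qquad Sx=D_0\big(P_Cx-\epsilon\psi(x)v\big)+\sqrt\epsilon\,\psi(x)w.$$
In both cases $[\psi]\langle x-x',v\rangle\ge[\psi]^2$. Hence
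$$\|[S]\|^2\le\|[P_C]-\epsilon[\psi]v\|^2+\epsilon[\psi]^2\le\|x-x'\|^2-(\epsilon-\epsilon^2)[\psi]^2.$$
So $S$ is nonexpansive and $S0=0$. For the first choice of $\psi$ it is linear.

On $C$, the step in (4.1) is the nonexpansive mapping $x\mapsto Dx-a\epsilon\psi(x)D_0v$. Comparing its values at $x_{j+1}$ and $D^ju$, we get
$$\|x_{j+2}-D^{j+1}u\|\le\|x_{j+1}-D^ju\|+\epsilon|\psi_j|.$$
Thus $\|x_{n+1}-D^nu\|\le\psi_n/2$, and so $\psi(x_{n+1})\ge\psi_n/2$. Taking the component along $w$ gives

$$\|x_{n+1}-Sx_{n+1}\|^2\ge\frac{\epsilon\psi_n^2}4=\frac{\psi_n^3}{8\Sigma}.\tag{4.2}$$

**Step 2.** We describe the operators $D$ to be used. Identify Euclidean planes with $\mathbf C$, and put $\omega=\sqrt{a/(2n)}$. The number $r=1-e^{-1/n}$ lies in $[\frac1{2n},a]$. For $|s|\le\omega$,
$$|e^{-1/n+\mathrm is}-(1-a)|^2\le(a-r)^2+s^2\le a^2-ar+\frac a{2n}\le a^2.$$
Also $1-a\le e^{-3/n}\le1$. Hence $\|D_0\|\le1$ whenever $D$ is an orthogonal sum of multiplications by $e^{-1/n+\mathrm is}$ with $|s|\le\omega$, by $e^{-3/n}$, and by $1$. Every such sum satisfies $\|I-D\|\le3/\sqrt n$. Below, $D$ is the identity on the orthogonal complement of the specified coordinates.

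**Step 3.** We prove (i). Put $\tau=2\pi/(n+1)$ and $m=\min\{\lfloor d/2\rfloor,\lceil\omega/\tau\rceil\}$. Then $m\le n+1$ and $(m-1)\tau\le\omega$. The Fejér kernel is
$$\mathcal F(l)=\Big|\frac1m\sum_{k=0}^{m-1}e^{\mathrm ikl\tau}\Big|^2=\sum_{k=0}^{m-1}p_k\cos(kl\tau),$$
where $p_0=1/m$ and $p_k=2(m-k)/m^2$ for $k\ge1$. The $p_k$ add up to $1$, and $\sum_{l=0}^n\mathcal F(l)=(n+1)/m$.

In $\mathbf R\times\mathbf C^{m-1}\subset C$, let $D$ multiply the $k$th coordinate by $e^{-1/n+\mathrm ik\tau}$ for $0\le k<m$. Take
$$u=(\sqrt{p_k})_k,\qquad v=(\sqrt{p_k}\,e^{\mathrm ikn\tau})_k,\qquad\psi(x)=\langle x,v\rangle.$$
Then $\psi_j=e^{-j/n}\mathcal F(n-j)$. Thus $\psi_n=e^{-1}$, and we may take $\Sigma=(n+1)/m$. Since
$$\frac m{n+1}\ge\min\Big\{\frac d{6n},\frac\omega{2\pi}\Big\},$$
assertion (i) follows from (4.1) and (4.2).

**Step 4.** We prove (ii). If $d<\infty$, put $m=\lfloor d/2\rfloor-1\ge2$. If $d=\infty$, take an integer $m\ge\max\{2,\log n\}$. Define $\delta$ by $6\delta=n^{-1/(2m+2)}$, and choose $\omega_1,\dots,\omega_m$ by Lemma 2.5 with $X=\delta^2n$. Since $6\delta\sqrt n\ge1$, the number of integers $l\in[0,\delta^2n]$ satisfying (2.2) is at most

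$$1+12\delta\sqrt{2n/a}+\delta\sqrt n/6\le24\delta\sqrt{n/a}.\tag{4.3}$$

In $\mathbf C^m\times\mathbf R\subset C$, let $D$ multiply the $k$th complex coordinate by $e^{-1/n+\mathrm i\omega_k}$ and the real coordinate by $e^{-3/n}$. The real coordinate will offset the shrinking of the rotations. Put $A=(2e+e^3)^{-1}$, and define the unit vectors
$$u=\Big(\sqrt{2eA/m}\,(1,\dots,1),\ \sqrt{e^3A}\Big),\qquad v=\Big(\sqrt{2eA/m}\,(e^{\mathrm in\omega_k})_k,\ -\sqrt{e^3A}\Big).$$
For $s\ge0$ we have $2e^s-e^{3s}\le1-s$. Hence, for $0\le l\le n$,

$$\begin{aligned}A^{-1}\langle D^{n-l}u,v\rangle&=\frac{2e^{l/n}}m\sum_{k=1}^m\cos(l\omega_k)-e^{3l/n}\\&\le1-\frac ln-\frac1m\sum_{k=1}^m|1-e^{\mathrm il\omega_k}|^2,\end{aligned}\tag{4.4}$$

with equality at $l=0$.

Take $\psi(x)=\max\{\langle x,v\rangle-A(1-\delta^2),0\}$. By (4.4), $0\le\psi_{n-l}\le\psi_n=A\delta^2$. Moreover, $\psi_{n-l}=0$ unless $l<\delta^2n$ and (2.2) holds. By (4.3), we may take $\Sigma=24A\delta^3\sqrt{n/a}$. Then (4.2) gives
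$$\|x_{n+1}-Sx_{n+1}\|^2\ge\frac{A^2\sqrt a}{192}\,\frac{\delta^3}{\sqrt n}=\frac{A^2\sqrt a}{192\cdot6^3}\,n^{-\frac12-\frac3{2m+2}}.$$
This is the required bound for finite $d$. For $d=\infty$, use $n^{-3/(2m+2)}\ge e^{-3/2}$. Finally, $\psi_0=0$, so
$$\|u-P_CSu\|=\|u-Du\|/a\le3/(a\sqrt n).\qquad\square$$

The mapping in Theorem 4.1 depends on $n$. We next remove this dependence and allow positive viscosity coefficients. Let $\mathcal N$ be the set of nonexpansive mappings $S:H\to H$ with $S0=0$. With uniform convergence on bounded sets, it is completely metrizable.

**Theorem 4.2.** *Let $8\le d=\dim H\le\infty$ and $a\le\frac12$, and let $x_1\in C$ be a unit vector. Let $0\le\bar s_n\le(1-\beta)/4$, and give $\mathcal P=\prod_n[0,\bar s_n]$ the product topology. Let $\chi_n>0$ and $\chi_n\to0$. Then, for all $(S,\{s_n\})$ in a dense $G_\delta$ subset of $\mathcal N\times\mathcal P$, the model instance of (1.2) satisfies*
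$$\limsup_{n\to\infty}\frac{\|x_n-y_n\|}{\chi_n\,n^{-t_d}}=\infty.$$

*Proof.* Let $\mathcal G_k$ be the set of pairs for which $\|x_n-y_n\|>k\chi_nn^{-t_d}$ for some $n\ge k$. Each $x_n$ and $y_n$ depends continuously on the pair, so $\mathcal G_k$ is open. By Baire's theorem it suffices to show that it is dense.

**Step 1.** We steer the orbit into a small ball. Given a pair, approximate $\{s_n\}$ by a sequence with finitely many nonzero terms. Approximate $S$ by
$$S'x=\vartheta S(x-P_{\mathbb B_\rho}x),$$
where $\vartheta<1$ is close to $1$ and $\rho>0$ is small. The mapping $S'$ is $\vartheta$-Lipschitz and vanishes on $\mathbb B_\rho$.

In the model instance $v_j=P_Cx_j$ and $P_CT_j=P_C$. Therefore
$$v_{j+1}=\beta v_j+b_jP_CWv_j,\qquad b_j=(1-\beta-s_j)(1-s_j)\in[0,1-\beta].$$
For $S'$ this gives
$$\min\{\beta,1-a-a\vartheta\}\|v_j\|\le\|v_{j+1}\|\le(1-a+a\vartheta)\|v_j\|.$$
The left factor is positive because $a\le\frac12$. Thus the norms $\|v_j\|$ are positive and decrease to $0$. Fix $j_0$ such that $\|v_{j_0}\|\le\rho$ and $s_j=0$ for $j\ge j_0$. Write $v_{j_0}=4ru$ with $r>0$ and $\|u\|=1$.

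**Step 2.** We insert an example from Theorem 4.1 into that ball. For large $n$, let $S^{(n)}$ be given by Theorem 4.1(ii) with initial point $u$. Put $g(t)=\min\{1,2-t/2\}$ on $[0,4]$, and define
$$S''x=\begin{cases}r\,g(\|x\|/r)\,S^{(n)}\big(P_{\mathbb B_1}(x/r)\big),&\|x\|\le4r,\\ S'x,&\|x\|\ge4r.\end{cases}$$
Both formulas vanish when $\|x\|=4r$. Clearly $S''$ is nonexpansive on $\mathbb B_{2r}$ and on $\{\|x\|\ge4r\}$. On the shell between them, $g(\|x\|/r)$ and $x/\|x\|$ are both $\frac1{2r}$-Lipschitz. So $S''$ is nonexpansive there too. Splitting segments at the two spheres shows that $S''\in\mathcal N$.

We have $\|S''x-S'x\|\le r\le\rho$ for all $x$, whatever $n$ is. Since $\|v_j\|\ge4r$ for $j\le j_0$, the iterates for $S''$ and $S'$ agree up to index $j_0$.

**Step 3.** We show that the new pair lies in $\mathcal G_k$ for large $n$. All iterates now refer to $S''$. For $j\ge j_0$,
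$$v_{j+1}=\Psi''v_j,\qquad x_{j+1}-v_{j+1}=\beta(x_j-v_j),$$
where $\Psi''=(1-a)I+aP_CS''$ is nonexpansive.

Define $h_0=4$ and $h_{i+1}=(1-a)h_i+ag(h_i)$. Since $a\le\frac12$, induction gives $1\le h_i\le1+3(1-a)^i$. The estimate on $\|u-P_CS^{(n)}u\|$ yields
$$\|\Psi''(rh_iu)-rh_{i+1}u\|\le3r/\sqrt n.$$
For $i=\lceil a^{-1}\log n\rceil$, we conclude that
$$\|v_{j_0+i}-ru\|\le3r(n^{-1}+i\,n^{-1/2})=O(n^{-1/2}\log n).$$

The $\Psi''$-orbit of $ru$ stays in $\mathbb B_r$, and it is $r$ times the orbit in Theorem 4.1(ii). Put $n'=j_0+i+n$. Since $\Psi''$ is nonexpansive and $I-S''$ is $2$-Lipschitz,
$$\|x_{n'}-y_{n'}\|\ge\lambda_1\|v_{n'}-S''v_{n'}\|-\|x_{n'}-v_{n'}\|\ge cr\,n^{-t_d}-O(n^{-1/2}\log n).$$
Here $r$ does not depend on $n$, and $t_d\le7/16<1/2$. For large $n$ we therefore have $n'\ge k$, and the right side exceeds $k\chi_{n'}(n')^{-t_d}$. Hence $\mathcal G_k$ is dense. □

**Remark 4.3.** Take $d=8$, $\chi_n=1/\log(n+1)$ and $\bar s_n=(1-\beta)4^{-n}$. The sequences with all terms positive form a dense $G_\delta$ subset of $\mathcal P$. So there is an instance in $\mathbf R^8$, satisfying every hypothesis of [4, Theorem 4.1], in which $\|x_n-y_n\|$ is not $O(n^{-t})$ for any $t>7/16$.

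**Remark 4.4.** For $a=\frac12$ and $\bar s_n=0$, the iteration alternates the firmly nonexpansive mapping $\frac12(I+S)$ with the projection onto a hyperplane. Thus the estimate $o(n^{-1/2})$ of [12] does not extend to firmly nonexpansive mappings, even in $\mathbf R^8$.

When $d=\infty$ and $\bar s_n=0$, the factor $\chi_n$ cannot be removed. Indeed, $\|x_n-x_{n+1}\|$ is then nonincreasing and square summable, so (3.7) gives $\mathcal E_n=o(n^{-1/4})$ for each fixed $S$.

**Remark 4.5.** The weight $\sqrt{\Lambda_k}$ in $\mathcal R$ has the right order. Fix $k\ge2$. In both constructions of Theorem 4.1, $\epsilon\to0$ as $n\to\infty$. Hence $\epsilon'=\lambda_1\epsilon/\Lambda_k\le1$ for large $n$. Replace the family by the nonexpansive mappings
$$S_1=D_0P_C,\qquad S_kx=P_Cx-\epsilon'\psi(x)v+\sqrt{\epsilon'}\,\psi(x)w,\qquad S_j=I\quad(j\ne1,k).$$
On $C$, the steps with index below $k$ equal $D$, and the later steps are those of Step 1 of that proof. So again $\psi(x_{n+1})\ge\psi_n/2$, and
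$$\Lambda_k\|x_{n+1}-S_kx_{n+1}\|^2\ge\lambda_1\psi_n^3/(8\Sigma).$$
In particular, in infinite dimension and with $\alpha_n=s_n=0$, the worst value of $\|x_n-S_kx_n\|$ for $\operatorname{dist}(x_1,\Omega)\le1$ has order $\Lambda_k^{-1/2}n^{-1/4}$ once $n$ is large in terms of $\Lambda_k$.

**Remark 4.6.** We have not determined the exact exponent for nonlinear data in a fixed dimension. The coefficient of $1/d$ is asymptotically between $1/4$ and $3/2$. Our results also do not decide whether the rate $n^{-1/2}$ can fail below dimension $8$, and they do not cover the case $\sum_ns_n=\infty$ of [4, Theorem 3.1].
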